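# Warm Starting without Time-Scale Separation in Iterative Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Gaussian processes can be trained by interleaving a few warm-started solver iterations with each hyperparameter update. The solver then chases a moving target, and general-purpose analyses control this by making the learning rate small relative to the solver's speed. We show that this is unnecessary for a well-specified model. When the hyperparameters are weights of fixed kernels, the averaged dynamics of the standard gradient estimator obey an exact conservation law, by which a *larger* learning rate wastes *less* solver progress. We deduce global convergence with one gradient descent iteration per step and a learning rate independent of the condition number of the kernel matrix. The cost is the sum of the inner and outer condition numbers, up to a logarithm, instead of their product. For learning the signal and noise variance of any kernel, one dataset and one fixed probe vector give an error within polylogarithmic factors of the Cramér–Rao bound. A local result covers length scales. Counterexamples show that stability can fail for arbitrary targets, and for the pathwise estimator even when the model is correct.

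## 1 Introduction

The hyperparameters of a Gaussian process (GP) are usually fitted by gradient ascent on the marginal likelihood. Iterative methods obtain each gradient from linear solves against the targets and against random probe vectors [1, 2, 3]. On large datasets these solves must be stopped early, which biases the gradient [4].

Lin et al. [5] keep the probes fixed and initialise each solve at the previous solution. They observe that solver progress then accumulates across hyperparameter updates, and that training can succeed with residuals far above the usual tolerance. Their theory, like the earlier analysis of fixed probes by Stein et al. [6], concerns exactly solved systems. This leaves a question about the coupled iteration itself: *how much solver progress survives when the hyperparameters move faster than the solver can follow?*

Analyses of warm-started bi-level methods avoid this regime by treating the solver's lag as an error which must be kept small. With one inner iteration and inner condition number $\kappa$, Ji et al. [7] use a learning rate of order $\kappa^{-6}$, which Zhou et al. [8] recently improved to $\kappa^{-5}$. The small-gain analysis of Li et al. [9] and the one-shot analysis of Bonazzoli et al. [10] also give learning rates which vanish as the solver slows down. These results address other, broad classes of problems. We use the statistical structure of the GP problem to remove this dependence altogether.

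Our contributions are as follows:

- We prove a **conservation law** for the averaged dynamics. The cumulative solver error equals that of a solver which is told the true hyperparameters, plus an explicit term which decreases with the learning rate.
- We prove **global convergence on any compute budget** for the discrete algorithm, with a single dataset and as few as one probe vector. The learning rate does not depend on $\kappa$, and the inner and outer costs add.
- For general smooth kernels, we show that the averaged dynamics are **locally stable at the same learning rates as exact gradient ascent**.
- We give **two counterexamples**. For worst-case targets, a learning rate of order $1/\kappa$ per data point already causes instability. For the pathwise estimator, translating the inputs can destabilise any given learning rate.

The Lyapunov function behind these results has the form used in model reference adaptive identification, notably by Hoffmann and Sprekels [11] and Baumeister et al. [12]. Those methods design a parameter update around an *observed* true state. Here the true state is the unknown solution of the linear system. Our starting point is that the standard GP gradient estimator carries out such an update on average, without access to that state.

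## 2 Warm-Started Marginal Likelihood Optimisation

Let $K_1,\dots,K_d\in\mathbb R^{n\times n}$ be linearly independent positive semi-definite matrices with positive definite sum. Until Section 5, the model is

$$H_\theta=\sum_{k=1}^d\theta_kK_k,\qquad y\sim\mathcal N(0,\Sigma),\qquad \Sigma=H_{\theta^*}.\tag{1}$$

The main example is $H_\theta=\theta_1K+\theta_2I$, with unknown signal and noise variance. For some $B\ge2$, we search over $\Theta=[1/B,B]^d$ and assume $\theta^*\in[2/B,B/2]^d$. Throughout, $c$ and $C$ denote positive constants which depend only on $B$ and $d$. We write $|v|_M^2=v^{\mathsf T}Mv$.

**Linear System Solver.** The probes $z_1,\dots,z_s\sim\mathcal N(0,I)$ are drawn once, independently of each other and of $y$. At step $t$, for each $b\in\{y,z_1,\dots,z_s\}$, the solver resumes from its previous output and performs $m\ge1$ iterations of

$$v\leftarrow v+P(b-H_{\theta_t}v).\tag{2}$$

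The fixed preconditioner $P\succ0$ satisfies $P^{-1}\succeq H_\theta$ on $\Theta$, and may be a multiple of the identity. The inner condition number is $\kappa=1/\lambda_{\min}(P\Sigma)$. All solves start at zero, so the output after $t$ steps is $A_tb$ for a matrix $A_t$ shared by all right-hand sides. This matrix is never formed.

**Gradient Estimator.** The standard estimator, evaluated at the unconverged solutions, is

$$g_{t,k}=\frac12(A_{t+1}y)^{\mathsf T}K_kA_{t+1}y-\frac1{2s}\sum_{j=1}^sz_j^{\mathsf T}K_kA_{t+1}z_j.\tag{3}$$

**Outer-Loop Optimiser.** We use projected gradient ascent with learning rate $\eta$ and steps clipped to length $r=B^{-5}/16$:

$$\theta_{t+1}=\Pi_\Theta(\theta_t+\rho_t\eta g_t),\qquad \rho_t=\min\{1,\ r/(\eta|g_t|)\}.\tag{4}$$

The Fisher information is $\mathcal I_{kl}=\frac12\operatorname{tr}(\Sigma^{-1}K_k\Sigma^{-1}K_l)$, with smallest eigenvalue $\mu>0$. Its largest eigenvalue lies between $cn$ and $Cn$. Hence $\eta$ of order $1/n$ is the natural learning rate even with exact gradients, and $n/\mu$ is the outer condition number up to constants.

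**Averaged Dynamics.** Taking the expectation of (3) over $y$ and the probes, with the solver matrix held fixed, gives

$$\bar g_k(A)=\tfrac12\operatorname{tr}\big(K_k(A\Sigma A^{\mathsf T}-A)\big).\tag{5}$$

The *averaged dynamics* use $\bar g_t=\bar g(A_{t+1})$ in place of $g_t$.

## 3 A Conservation Law for Solver Progress

The mechanism is clearest in continuous time, where neither clipping nor projection is needed:

$$\dot A=P(I-H_\theta A),\qquad\dot\theta=\eta\,\bar g(A),\qquad A_0=0.\tag{6}$$

We measure solver error by the RKHS distance of [5], taken to the solution at the true hyperparameters.

**Theorem 1.** *For every $\eta>0$, $P\succ0$ and $\theta_0\in\mathbb R^d$, the solution of (6) exists for all time, $(\theta_t,A_t)\to(\theta^*,\Sigma^{-1})$, and*

$$\int_0^\infty\mathbb E\,|A_ty-\Sigma^{-1}y|_\Sigma^2\,dt=\frac12\operatorname{tr}(P^{-1}\Sigma^{-1})+\frac{|\theta_0-\theta^*|^2}{\eta}.\tag{7}$$

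*The first term on the right is the value of the same integral for a solver run at $\theta^*$ throughout.*

See Appendix A.1 for the proof. The matrices $K_k$ and $P$ need not commute.

**How Much Progress Is Lost?** The price of not knowing $\theta^*$ is exactly $|\theta_0-\theta^*|^2/\eta$, whatever the conditioning. The reason is a cancellation. Wrong hyperparameters feed error into the solver, and that error moves the hyperparameters through (5). In a suitable energy, the two effects are equal and opposite at every state, however far the solver is from convergence.

## 4 Global Convergence on a Limited Compute Budget

We now return to the algorithm (2)–(4). Define the time scale and the averaged iterate

$$\tau=1+\frac\kappa m+\frac1{\eta\mu},\qquad\bar\theta_T=\frac1T\sum_{t=T}^{2T-1}\theta_t.$$

**Theorem 2.** *Let $0<\eta\le c/n$, $m\ge1$, $s\ge1$, $\theta_0\in\Theta$ and $\delta\in(0,1)$. Then, simultaneously for all $T\ge\tau$,*

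$$|\bar\theta_T-\theta^*|_{\mathcal I}^2+\frac1T\sum_{t=T+1}^{2T}|A_ty-\Sigma^{-1}y|_\Sigma^2\ \le\ C\big(ne^{-cT/\tau}+\varepsilon^2\big)\tag{8}$$

*in each of the following cases.*

*(a) For the averaged dynamics, with $\varepsilon=0$ and the solver error taken in expectation over $y$.*

*(b) If $K_1,\dots,K_d,P$ commute, with probability at least $1-\delta-2e^{-n}$ and*
$$\varepsilon^2=\log^{d+1}(2n\kappa)\,\log^2(2/\delta).$$

*(c) In general, with probability at least $1-\delta-2e^{-n}$ and $\varepsilon^2=\chi\kappa^7\log^4(2n\kappa/\delta)$, where $\chi$ is the condition number of $\Sigma$.*

See Appendices A.2 and A.3 for the proof.

**What Does Training Cost?** Take $m=s=1$ and $\eta=c/n$. The error reaches $O(\varepsilon^2)$ in cases (b) and (c) after

$$O\big((\kappa+n/\mu)\log n\big)$$

matrix-vector products with the $K_k$ and $P$. The first term is the usual cost of one linear solve by (2). The second is the usual number of exact gradient steps. Solving to tolerance at every step, or reducing $\eta$ by a factor $\kappa$, leads to bounds of order $\kappa\cdot n/\mu$ instead. In particular, when $n/\mu\le\kappa$, the entire optimisation costs a constant multiple of one solve.

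**How Accurate Is the Result?** Case (b) includes $H_\theta=\theta_1K+\theta_2I$ for any kernel and any inputs, with $P$ a multiple of the identity or a function of $K$. Every unbiased estimator satisfies $\mathbb E|\hat\theta-\theta^*|^2_{\mathcal I}\ge d$, so (8) matches the Cramér–Rao bound up to polylogarithmic factors. Meanwhile, the solver error falls from about $n$ to the same polylogarithmic level.

The bound in case (c) is cruder. It is informative only when $n$ is large relative to the conditioning, and we have not optimised its exponent. The learning rate and time scale are the same in all three cases.

## 5 Length Scales, Misspecification and the Pathwise Estimator

Now let $\theta\mapsto H_\theta\succ0$ be any $C^2$ family with $\mathcal I\succ0$, where $\partial_kH_\theta$ replaces $K_k$. Let one call of the solver be

$$v\mapsto H_\theta^{-1}b+R_\theta(v-H_\theta^{-1}b),$$

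with $R_\theta$ of class $C^1$. We call the solver *symmetric* if $\Sigma^{1/2}R_{\theta^*}\Sigma^{-1/2}$ is symmetric with spectrum in $[0,1)$. Examples are (2) and forward–backward sweeps of alternating projections in a fixed block order. Clipping and projection are inactive near the fixed point, so we omit them.

The pathwise estimator of [5] solves $H_\theta\hat z=\xi_\theta$, where $\xi_\theta$ is a sample of the noisy prior whose underlying randomness is fixed. It estimates the trace by $\hat z^{\mathsf T}\partial_kH_\theta\,\hat z$. Its averaged dynamics take the expectation of this expression, with $\hat z$ regarded as an element of $L^2$. We assume that $\xi_\theta$ is $C^1$ in mean square, and set $\Gamma_k=\mathbb E[(\partial_k\xi)\xi^{\mathsf T}]$ at $\theta^*$.

**Theorem 3.** *If $\eta\lambda_{\max}(\mathcal I)<2$, the averaged dynamics of the standard estimator are locally exponentially stable at $\theta^*$ for every symmetric solver. The same holds for the pathwise estimator if every $\Gamma_k$ is symmetric.*

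The condition on $\eta$ is the linear stability condition of exact gradient ascent on the expected marginal likelihood. Symmetry of $\Gamma_k$ holds for signal and noise scales. Proofs for this section are in Appendix A.4.

**Early Stopping as Momentum.** If $R_{\theta^*}=\beta I$, the linearised dynamics of $e_t=\theta_t-\theta^*$ are

$$e_{t+1}=e_t-\eta(1-\beta)\mathcal Ie_t+\beta(e_t-e_{t-1}).$$

This is the heavy-ball method. A slow solver therefore produces lightly damped oscillations, which is why Theorem 2 averages the iterates.

**Does the Model Have to Be Correct?** Some assumption on the targets is necessary, so no analysis valid for all $y$ can remove the dependence of the learning rate on $\kappa$.

**Proposition 4.** *For every even $n$ and $\kappa\ge40$, there is an instance with $d=m=1$, exact traces and fixed targets $y$ with the following properties. Its log marginal likelihood equals the expected log marginal likelihood under $\theta^*=1$. The fixed point of (2)–(4) at $\theta=1$ is linearly unstable whenever $80/\kappa\le\eta n\le2$.*

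**Is the Pathwise Estimator Equally Stable?** Fixing the random frequencies while changing an inverse length scale $\theta$ gives $\xi_\theta=f(\theta x)+\sigma w$, with $f$ a prior sample and $w$ standard normal. The matrix $\Gamma$ is then asymmetric in general and depends on the origin of the input space.

**Proposition 5.** *Take the Matérn-3/2 kernel $k(u)=(1+|u|)e^{-|u|}$, inputs $b,b+1,b+3$, $\theta^*=1$, and one iteration of (2) with $P=\gamma I$, where $0<\gamma\le1/\lambda_{\max}(\Sigma)$. For all but finitely many noise levels $\sigma$, and every $\eta>0$, there is a shift $b$ for which the averaged pathwise dynamics are linearly unstable at $\theta^*$.*

The shift changes neither the model nor the standard estimator. The example identifies a mechanism, and we do not claim that it occurs on standardised benchmark data.

## 6 Conclusion

For a well-specified GP, a warm-started solver need not keep up with the hyperparameters. Its lag exchanges energy with the hyperparameter error, and on average the exchange creates no energy. This gives one rigorous account of the accumulation of progress observed by Lin et al. [5].

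Our global results concern kernel weights, gradient descent as the solver and clipped gradient ascent as the optimiser. For length scales, we have only a local result for the averaged dynamics. Conjugate gradients, greedy block selection, minibatch noise and Adam are not covered. We also do not know whether the polylogarithmic accuracy of Theorem 2(b) holds without commutativity.

## References

[1] M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Commun. Stat. Simul. Comput.*, 1990.

[2] J. R. Gardner, G. Pleiss, D. Bindel, K. Q. Weinberger, A. G. Wilson. GPyTorch: Blackbox matrix-matrix Gaussian process inference with GPU acceleration. *NeurIPS*, 2018.

[3] K. Wu, J. Wenger, H. Jones, G. Pleiss, J. R. Gardner. Large-scale Gaussian processes via alternating projection. *AISTATS*, 2024.

[4] A. Potapczynski, L. Wu, D. Biderman, G. Pleiss, J. P. Cunningham. Bias-free scalable Gaussian processes via randomized truncations. *ICML*, 2021.

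[5] J. A. Lin, S. Padhy, B. Mlodozeniec, J. Antorán, J. M. Hernández-Lobato. Improving linear system solvers for hyperparameter optimisation in iterative Gaussian processes. *NeurIPS*, 2024. arXiv:2405.18457.

[6] M. L. Stein, J. Chen, M. Anitescu. Stochastic approximation of score functions for Gaussian processes. *Ann. Appl. Stat.*, 2013.

[7] K. Ji, M. Liu, Y. Liang, L. Ying. Will bilevel optimizers benefit from loops. arXiv:2205.14224, 2022.

[8] Y. Zhou, J. Shu, L. Luo, J. Liu, D. Meng, G. Dai, H. Ye. Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263, 2026.

[9] J. Li, S. Pu, J. Chen, J. Wu. Linear convergence analysis of single-loop algorithm for bilevel optimization via small-gain theorem. arXiv:2412.00659, 2024.

[10] M. Bonazzoli, H. Haddar, T. A. Vu. Convergence analysis of multi-step one-shot methods for linear inverse problems. arXiv:2207.10372, 2022.

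[11] K.-H. Hoffmann, J. Sprekels. On the identification of coefficients of elliptic problems by asymptotic regularization. *Numer. Funct. Anal. Optim.* 7:157–177, 1985.

[12] J. Baumeister, W. Scondo, M. A. Demetriou, I. G. Rosen. On-line parameter estimation for infinite-dimensional dynamical systems. *SIAM J. Control Optim.*, 1997.

[13] J. Dolbeault, C. Mouhot, C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.*, 2015.

[14] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[15] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

## A Mathematical Derivations

**Notation.** For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. Put

$$X=\Sigma^{1/2}A\Sigma^{1/2},\qquad D=X-I,\qquad e=\theta-\theta^*,\qquad E(a)=\sum_ka_k\Sigma^{-1/2}K_k\Sigma^{-1/2}.$$

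Let $E^*$ be the adjoint of $a\mapsto E(a)$, so that $G:=E^*E=2\mathcal I$. Write $E_t=E(e_t)$. With $w=\Sigma^{-1/2}y\sim\mathcal N(0,I)$, the solver error is $|Dw|^2$, whose mean for fixed $D$ is $\|D\|^2$. Equation (5) becomes

$$2\langle\bar g,a\rangle=\operatorname{tr}\big(E(a)X(X^{\mathsf T}-I)\big)=\langle D,E(a)X\rangle.\tag{9}$$

Since each $K_k\succeq0$, for $\theta_t\in\Theta$ we have

$$\|E(a)\|_{\rm op}\le B|a|,\qquad\|E(a)\|\le B\sqrt n\,|a|,\qquad B^{-2}I\preceq I+E_t\preceq B^2I.\tag{10}$$

### A.1 The Conservation Law

*Proof of Theorem 1.* With $Q=\Sigma^{1/2}P\Sigma^{1/2}$, the solver equation reads $Q^{-1}\dot D=-D-E(e)X$. Let $V=|e|^2/\eta+\frac12\langle D,Q^{-1}D\rangle$. By (9),

$$\dot V=\langle D,E(e)X\rangle-\|D\|^2-\langle D,E(e)X\rangle=-\|D\|^2.$$

Thus trajectories are bounded and exist for all time. A trajectory with $D\equiv0$ has $E(e)=0$ and hence $e=0$, so LaSalle's invariance principle gives $V\to0$. Integrating from $D_0=-I$ proves (7). A solver run at $\theta^*$ has $D_t=-\exp(-tQ)$, for which the integral is $\frac12\operatorname{tr}Q^{-1}$. ∎

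### A.2 Convergence in Discrete Time

The proof of Theorem 2 has three deterministic steps. Lemma 1 rewrites the solver as an implicit step in a slowly varying metric. Lemma 2 turns an energy inequality into a rate, and Lemma 3 establishes that inequality. Write $\tau_0=1+\kappa/m$.

**Lemma 1.** *There are symmetric matrices $M_t=M(\theta_t)$ with $0\preceq M_t\preceq\tau_0I$ and $\|M_{t+1}-M_t\|_{\rm op}\le2B^3|\theta_{t+1}-\theta_t|$, such that*

$$M_t(D_{t+1}-D_t)=-D_{t+1}-E_tX_{t+1}.\tag{11}$$

*Proof.* Let $R=I-P^{1/2}H_\theta P^{1/2}$, so that $0\preceq R\prec I$. Put $\psi=\sum_{j<m}R^j$ and $\phi=R^m\psi^{-1}=\psi^{-1}-(I-R)$. At $\theta=\theta_t$, the $m$ iterations give

$$A_{t+1}-A_t=P^{1/2}\psi P^{1/2}(I-H_\theta A_t).$$

Rearranging yields $P^{-1/2}\phi P^{-1/2}(A_{t+1}-A_t)=I-H_\theta A_{t+1}$. This is (11) with $M(\theta)=\Sigma^{-1/2}P^{-1/2}\phi P^{-1/2}\Sigma^{-1/2}$. Since $0\preceq\phi\preceq I/m$, we have $0\preceq M\preceq(\kappa/m)I$.

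For $0\le i<m$, let $p_i=R^i\psi^{-1}$. These matrices sum to $I$ and satisfy $0\preceq p_i\preceq I/(i+1)$. Differentiating along the segment with velocity $h=\theta_{t+1}-\theta_t$ gives

$$\dot\phi=\dot R-\sum_{i+j\le m-2}p_i\dot Rp_j=\sum_{i+j\ge m-1}p_i\dot Rp_j=:\mathcal T(\dot R).$$

Every term of the last sum has an index which is at least $(m-1)/2$, and $\sum_{i\ge(m-1)/2}\|p_i\|_{\rm op}\le1$. Group the terms with $i\ge(m-1)/2$ by $i$, and the others by $j$. This shows that $\|\mathcal T(\cdot)\|_{\rm op}\le2\|\cdot\|_{\rm op}$.

The map $\mathcal T$ commutes with multiplication on both sides by $(I-R)^{-1/2}$, and $\pm\dot R\preceq B|h|(I-R)$. Hence $\pm\dot\phi\preceq2B|h|(I-R)$. By (10), $\pm\dot M\preceq2B^3|h|I$. ∎

A consequence of Lemma 1 is

$$M_{t+1}D_{t+1}-M_tD_t=-E_t+O_t,\qquad\|O_t\|\le C\|D_{t+1}\|,\tag{12}$$

where $O_t=(M_{t+1}-M_t-I-E_t)D_{t+1}$.

Write $h_t=\theta_{t+1}-\theta_t=\rho_t\eta g_t-\nu_t$, where $\nu_t$ is the correction made by the projection. Then $|h_t|\le r$. Since $\Theta$ contains the ball of radius $1/B$ about $\theta^*$, we also have $\langle\nu_t,e_{t+1}\rangle\ge|\nu_t|/B$. Therefore

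$$\frac{|e_{t+1}|^2-|e_t|^2}\eta\le2\rho_t\langle g_t,e_{t+1}\rangle-\frac{|h_t|^2}\eta-\frac{2|\nu_t|}{B\eta}.\tag{13}$$

Define the energy and the dissipation by

$$U_t=\tfrac12\langle D_t,M_tD_t\rangle,\qquad V_t=U_t+|e_t|^2/\eta,\qquad\mathcal D_t=\|D_{t+1}\|^2+|\nu_t|/\eta,$$

and note that $\|M_tD_t\|^2\le2\tau_0U_t$.

**Definition.** A run is *$\varepsilon$-dissipative* if there are numbers $\hat V_t$ such that, for all $t$ and $a\in\mathbb R^d$:

- (i) $|\hat V_t-V_t|\le V_t/2+C\tau_0\varepsilon^2$;
- (ii) $\hat V_{t+1}\le\hat V_t-c\mathcal D_t+C\varepsilon^2$;
- (iii) $|\langle g_t-\bar g_t,a\rangle|\le C\varepsilon\|E(a)\|+C\varepsilon^2|a|$.

The dissipation does not contain the hyperparameter error. We recover it with a resolvent-weighted cross term, a device from the hypocoercivity method of Dolbeault et al. [13].

**Lemma 2.** *Let $\beta_t=ne^{-ct/\tau}+\varepsilon^2$. An $\varepsilon$-dissipative run satisfies $V_t\le C\tau\beta_t$ and, for $T\ge\tau$,*

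$$\|E(\bar\theta_T-\theta^*)\|^2+\frac1T\sum_{t=T+1}^{2T}\|D_t\|^2\le C\beta_T.$$

*Proof.* By (i) and (ii), for $t\le t'$,

$$V_{t'}+\sum_{j=t}^{t'-1}\mathcal D_j\le C\big(V_t+(t'-t+\tau)\varepsilon^2\big).\tag{14}$$

Fix $t_0$, an integer $L\ge2\tau$ and a number $\omega\ge1$, and let $\Lambda=V_{t_0}+L\varepsilon^2$. On the window $[t_0,t_0+L]$, both the energy and the total dissipation are at most $C\Lambda$. We bound the hyperparameter error in two cases.

If $\eta\Lambda>\omega$, boundedness of $\Theta$ gives $|e_t|^2/\eta\le C\Lambda/\omega$.

Suppose instead that $\eta\Lambda\le\omega$, and let $W=(I+\eta\tau_0G)^{-1}$. Diagonalising $G$ gives

$$\|E(Wa)\|^2\le a^{\mathsf T}GWa,\qquad\frac{|a|^2}{\eta\tau}\le a^{\mathsf T}GWa\le\frac{|a|^2}{\eta\tau_0},\qquad\|EWE^*\|_{\rm op}\le\frac1{\eta\tau_0}.$$

Hence $\Xi_t=\langle M_tD_t,E(We_t)\rangle$ satisfies $|\Xi_t|\le V_t$. Put $q_t=e_t^{\mathsf T}GWe_t$ and $a_t=WE^*(M_{t+1}D_{t+1})$. By (12),

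$$\Xi_{t+1}-\Xi_t=\langle-E_t+O_t,E(We_t)\rangle+\langle h_t,a_t\rangle\le-\tfrac12q_t+C\mathcal D_t+\langle h_t,a_t\rangle.$$

Here $\|E(a_t)\|\le\|D_{t+1}\|/\eta$ and $|a_t|\le\sqrt{2V_{t+1}/\eta}\le C\sqrt\omega/\eta$. By (9) and (iii),

$$|\langle g_t,a\rangle|\le C(\|D_{t+1}\|+\varepsilon)\|E(a)\|+C(\|D_{t+1}\|^2+\varepsilon^2)|a|.$$

It follows that

$$|\langle h_t,a_t\rangle|\le\eta|\langle g_t,a_t\rangle|+|\nu_t||a_t|\le C\sqrt\omega\,(\mathcal D_t+\varepsilon^2).$$

Summing over $t_0\le t<t_0+L$ gives $\sum q_t\le C\sqrt\omega\,\Lambda$, and so $\sum|e_t|^2/\eta\le C\sqrt\omega\,\tau\Lambda$.

Since $U_t\le\tau_0\mathcal D_{t-1}$, in both cases the average of $V_t$ over $t_0<t<t_0+L$ is at most $C\Lambda(1/\omega+\sqrt\omega\,\tau/L)$. Apply (14) from a time at which $V_t$ does not exceed this average:

$$V_{t_0+L}\le C\Lambda\big(1/\omega+\sqrt\omega\,\tau/L\big)+CL\varepsilon^2.$$

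Choosing first $\omega$ and then $L/\tau$ to be large constants gives $V_{t_0+L}\le V_{t_0}/2+C\tau\varepsilon^2$. Moreover, $V_0\le Cn\tau$, because $D_0=-I$ and $1/\eta\le\mu\tau\le Cn\tau$. Iterating, and using (14) inside each window, proves $V_t\le C\tau\beta_t$.

For $T\ge\tau$, (14) now gives $\sum_{t=T}^{2T-1}\mathcal D_t\le CT\beta_T$. Finally, summing (12) yields

$$T\,E(\bar\theta_T-\theta^*)=M_TD_T-M_{2T}D_{2T}+\sum_{t=T}^{2T-1}O_t,$$

and each of the three terms has norm at most $CT\sqrt{\beta_T}$. ∎

**Lemma 3.** *Let $\eta\le c/n$. If $|\langle g_t-\bar g_t,a\rangle|\le\varepsilon_0\|E(a)\|$ for all $t$ and $a$, the run is $\sqrt{\tau_0}\,\varepsilon_0$-dissipative.*

*Proof.* Take $\hat V=V$, so that only (ii) needs proof. Write $D=D_{t+1}$, $X=X_{t+1}$, $S=D_{t+1}-D_t$, $h=h_t$ and $\rho=\rho_t$. We have

$$U_{t+1}-U_t=\langle D,M_tS\rangle-\tfrac12\langle S,M_tS\rangle+\tfrac12\langle D,(M_{t+1}-M_t)D\rangle.$$

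Adding (13), and using (9) and Lemma 1, gives

$$V_{t+1}-V_t\le T_1+T_2+T_3-\frac{|h|^2}\eta-\frac{2|\nu_t|}{B\eta}-\tfrac12\langle S,M_tS\rangle,$$

where

$$T_1=-\|D\|^2-(1-\rho)\langle D,E_tX\rangle,\quad T_2=\rho\langle D,E(h)X\rangle+B^3r\|D\|^2,\quad T_3=2\varepsilon_0\|E_{t+1}\|.$$

*The term $T_1$.* If $\rho=1$, then $T_1=-\|D\|^2$. If $\rho<1$, then $I+(1-\rho)E_t\succeq B^{-2}I$ gives

$$T_1\le-B^{-2}\|D\|^2+B^2\sqrt n\|D\|\le-\tfrac34B^{-2}\|D\|^2+B^6n.$$

In this case we also have $r<\eta|g_t|\le C\eta(n+\|D\|^2+\varepsilon_0^2)$. For small $\eta n$, this implies $n\le C\eta n(\|D\|^2+\varepsilon_0^2)$. Thus, in both cases, $T_1\le-\frac12B^{-2}\|D\|^2+C\varepsilon_0^2$.

*The term $T_2$.* By (10) and the choice of $r$,

$$T_2\le B\sqrt n\,|h|\|D\|+2B^3r\|D\|^2\le\frac{|h|^2}{2\eta}+\Big(\frac{B^2\eta n}2+\frac1{8B^2}\Big)\|D\|^2.$$

*The term $T_3$.* By (11), $E_{t+1}=-M_tS-(I+E_t)D+E(h)$. Since $\|M_tS\|^2\le\tau_0\langle S,M_tS\rangle$, Young's inequality gives

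$$T_3\le\tfrac12\langle S,M_tS\rangle+\frac{\|D\|^2}{8B^2}+\frac{|h|^2}{2\eta}+C\tau_0\varepsilon_0^2.$$

Adding the three bounds proves (ii) when $\eta n$ is small enough. ∎

*Proof of Theorem 2(a).* Apply Lemma 3 with $\varepsilon_0=0$, and then Lemma 2. ∎

### A.3 One Dataset and Fixed Probe Vectors

The matrix $A_t$ depends on the data and the probes through the hyperparameter path. We therefore use bounds which hold simultaneously for all paths in $\Theta$. Let $Y=ww^{\mathsf T}$ and $Z=\frac1s\sum_j\Sigma^{-1/2}z_jz_j^{\mathsf T}\Sigma^{1/2}$. With $X=X_{t+1}$,

$$2\langle g_t-\bar g_t,a\rangle=\operatorname{tr}\big(X^{\mathsf T}E(a)X(Y-I)\big)-\operatorname{tr}\big(E(a)X(Z-I)\big).\tag{15}$$

We use two standard facts. First, for a standard normal vector $\zeta$, any matrix $T$ and $q\ge2$, Gaussian hypercontractivity [14] gives

$$\|\zeta^{\mathsf T}T\zeta-\operatorname{tr}T\|_{L^q}\le Cq\|T\|.\tag{16}$$

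By the triangle inequality, this also holds for averages over probes. Second, $\mathbb P(\chi^2_N>5N)\le e^{-N}$ [15]. Hence the event $\mathcal E=\{\operatorname{tr}Y\le5n,\ \operatorname{tr}Z\le5n\}$ has probability at least $1-2e^{-n}$.

*Proof of Theorem 2(c).* Unrolling (2) gives

$$P^{-1/2}A_tP^{-1/2}=\sum_{j=0}^{mt-1}R_{(1)}\cdots R_{(j)},$$

where $R_{(i)}$ is the matrix $R$ of Lemma 1 at the $i$-th most recent solver iteration. We have $\|R_{(i)}\|_{\rm op}\le1-1/(B^2\kappa)$ and $\|\Sigma^{1/2}P^{1/2}\|_{\rm op}\le1$.

Truncate the sum after $J=\lceil C\kappa\log(2n\kappa)\rceil$ terms, and round the hyperparameters to a grid in $\Theta$ of mesh $c/(nJ^2)$. This places every possible $X_t$ within $1/n$, in operator norm, of a deterministic set of log-cardinality at most $C\kappa\log^2(2n\kappa)$. Both $X_t$ and the members of this set have operator norm at most $B^2\kappa$.

Let $x=C\kappa\log^2(2n\kappa/\delta)$. Apply (16) with $q=x$, Markov's inequality, and a union bound over this set and over a $G$-orthonormal basis of $\mathbb R^d$. With probability at least $1-\delta$, every member satisfies two bounds:

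- the right side of (15) is at most $C\sqrt\chi\,\kappa^2x\|E(a)\|$ in absolute value, for all $a$;
- $|Dw|^2\le\|D\|^2+C\kappa x\|D\|$.

On $\mathcal E$, passing from the nearest member to $X_t$ changes (15) by at most $C\sqrt\chi\,\kappa\|E(a)\|$. It changes $|Dw|$ and $\|D\|$ by at most $C$. Thus Lemma 3 applies with $\varepsilon_0=C\sqrt\chi\,\kappa^2x$, and $|D_tw|^2\le C(\|D_t\|^2+\varepsilon_0^2)$. Since $\tau_0\le2\kappa$, Lemma 2 completes the proof. ∎

For case (b), we work in a common orthonormal eigenbasis, in which $X_t$, $M_t$ and $E(a)$ are diagonal. Let $\lambda_i=((PK_k)_{ii})_{k\le d}\in\mathbb R_+^d$, so that $1/(B\kappa)\le|\lambda_i|_1\le1$. Define

$$\Omega=\bigcup_i\big\{\zeta\in\mathbb C^d:|\zeta-\lambda_i|_1<|\lambda_i|_1/(2B^2)\big\}.$$

Call a real diagonal matrix $T$ *tame* if $T_{ii}=f(\lambda_i)$ for a holomorphic function $f$ on $\Omega$ with $|f|\le C\kappa$. The constant is chosen large enough for the second claim below. From now on, $\varepsilon$ is as in Theorem 2(b), so $\varepsilon\ge c$.

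**Lemma 4.** *With probability at least $1-\delta-2e^{-n}$, the event $\mathcal E$ holds and every tame $T$ satisfies*

$$|\langle T,Y-I\rangle|+|\langle T,Z-I\rangle|\le C\varepsilon(\|T\|+1).$$

*Along every path in $\Theta$, we have $\|X_t\|_{\rm op}\le C$. For $j\in\{1,2\}$ and $|a|=1$, the matrices $D_t^j$, $M_tD_t^j$, $(M_{t+1}-M_t)D_{t+1}^j$ and $E(a)X_t^j$ are tame.*

*Proof.* Using dyadic shells, partition the $\lambda_i$ into at most $C\log(2\kappa)$ cells, each lying within $\ell_1$-distance $|\lambda|_1/(4B^2)$ of one of its members $\lambda$. For $\lambda_i$ in that cell, $u\mapsto f(\lambda+u(\lambda_i-\lambda))$ is holomorphic and bounded by $C\kappa$ on $|u|<2$. By Cauchy's estimates, the Taylor polynomial of $f$ at $\lambda$ of total degree $\ell$ has error at most $C\kappa2^{-\ell}$ at $\lambda_i$.

Take $\ell=\lceil C\log(2n\kappa)\rceil$ and pass to real parts. Every tame $T$ is then entrywise within $1/n$ of some $T'$ in a fixed space $\mathcal S$ of diagonal matrices, with $\dim\mathcal S\le C\log^{d+1}(2n\kappa)$.

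Apply (16) to an orthonormal basis of $\mathcal S$. The squared norm of the projection of $Y-I$ onto $\mathcal S$ has $L^q$ norm at most $Cq^2\dim\mathcal S$, and the same holds for $Z-I$. By Markov's inequality with $q=2+\log(2/\delta)$, both projections have norm at most $C\varepsilon$ with probability at least $1-\delta$. Since $\|T'\|\le\|T\|+1$, and $T-T'$ contributes at most a constant on $\mathcal E$, the first claim follows.

For the second claim, let $\zeta$ lie in the ball about $\lambda_i$ and let $\theta\in\Theta$. Then $|\theta\cdot\zeta-\theta\cdot\lambda_i|\le\theta\cdot\lambda_i/2$ and $\theta\cdot\lambda_i\le1$, so

$$|1-\theta\cdot\zeta|\le1-|\lambda_i|_1/(2B).$$

The entries of $X_t$ come from the function $(\theta^*\cdot\zeta)\,\alpha(\zeta)$, where the polynomial $\alpha$ is generated from zero by updates $\alpha\leftarrow(1-\theta\cdot\zeta)\alpha+1$. Thus $|\alpha|\le2B/|\lambda_i|_1$, and this function is bounded by $C$. The entries of $E(a)$ and $M(\theta)$ come from

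$$\frac{a\cdot\zeta}{\theta^*\cdot\zeta}\qquad\text{and}\qquad\frac{\theta\cdot\zeta}{\theta^*\cdot\zeta}\cdot\frac{(1-\theta\cdot\zeta)^m}{1-(1-\theta\cdot\zeta)^m},$$

which are holomorphic on $\Omega$ and bounded by $C|a|$ and $C\kappa$ respectively. Taking products and differences proves the claim. ∎

Treating the sampling error as a perturbation, as in Lemma 3, would cost a factor $\tau_0$. We avoid this by absorbing it into the energy.

*Proof of Theorem 2(b).* Work on the event of Lemma 4. There $|g_t|\le Cn$, so $\rho_t=1$ for small $\eta n$. By (15) and Lemma 4,

$$|\langle g_t-\bar g_t,a\rangle|\le C\varepsilon(\|E(a)\|+|a|),\tag{17}$$

which gives (iii). Put $N=Y-Z$ and

$$\hat U_t=\tfrac12\langle M_tD_t^2,Y\rangle+\langle M_tD_t,N\rangle,\qquad\hat V_t=\hat U_t+|e_t|^2/\eta.$$

Lemma 4 gives $|\hat U_t-U_t|\le C\varepsilon(\|M_tD_t\|+1)\le U_t/2+C\tau_0\varepsilon^2$, which is (i).

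For (ii), use the abbreviations of Lemma 3 and let $\Delta=M_{t+1}-M_t$. The gradient satisfies

$$2\langle g_t,a\rangle=\langle E(a)XD,Y\rangle+\langle E(a)X,N\rangle.$$

Dropping the non-positive term $-\frac12\langle M_tS^2,Y\rangle$, substituting (11) and applying Lemma 4, we obtain

$$\begin{aligned}
\hat U_{t+1}-\hat U_t&\le\langle DM_tS,Y\rangle+\langle M_tS,N\rangle+\tfrac12\langle\Delta D^2,Y\rangle+\langle\Delta D,N\rangle\\
&=-2\langle g_t,e_t\rangle-\langle D^2,Y\rangle-\langle D,N\rangle+\tfrac12\langle\Delta D^2,Y\rangle+\langle\Delta D,N\rangle\\
&\le-2\langle g_t,e_t\rangle-(1-B^3r)\|D\|^2+C\varepsilon(\|D\|+1).
\end{aligned}$$

When (13) is added, the terms $2\langle g_t,e_t\rangle$ cancel exactly. By (9), (17) and $\|X\|_{\rm op}\le C$, the remaining terms involving $h$ satisfy

$$2\langle g_t,h\rangle-|h|^2/\eta\le C\sqrt n\,|h|(\|D\|+\varepsilon)-|h|^2/\eta\le C\eta n(\|D\|^2+\varepsilon^2).$$

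This proves (ii) for small $\eta n$. Finally, $|D_tw|^2=\langle D_t^2,Y\rangle\le2\|D_t\|^2+C\varepsilon^2$ by Lemma 4, so Lemma 2 gives (8). ∎

### A.4 Local Stability and Instability

*Proof of Theorem 3.* Define $E$ using $\partial_kH_{\theta^*}$, and write $R=R_{\theta^*}$ and $\mathcal R=\Sigma^{1/2}R\Sigma^{-1/2}$. At $A=\Sigma^{-1}$, the averaged gradient vanishes for every $\theta$. Second derivatives of $H_\theta$ therefore do not enter the linearisation, which is

$$D_{t+1}=\mathcal RD_t-(I-\mathcal R)E_t,\qquad e_{t+1}=e_t+\tfrac\eta2E^*D_{t+1}.\tag{18}$$

With $M=\mathcal R(I-\mathcal R)^{-1}\succeq0$, the first equation reads $M(D_{t+1}-D_t)=-D_{t+1}-E_t$. For $V_t=|e_t|^2/\eta+\frac12\langle D_t,MD_t\rangle$, the cross terms cancel and

$$V_{t+1}-V_t\le-\|D_{t+1}\|^2+\tfrac\eta4|E^*D_{t+1}|^2\le-\big(1-\tfrac12\eta\lambda_{\max}(\mathcal I)\big)\|D_{t+1}\|^2.$$

Hence $D_t\to0$, then $E_t\to0$, and so $e_t\to0$. Since every solution of (18) tends to zero, its spectral radius is less than one. This implies local exponential stability.

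For the pathwise estimator, let $\delta A$ and $\delta\hat z$ be the perturbations about $\Sigma^{-1}$ and $\Sigma^{-1}\xi$. With $\delta H=\sum_ke_k\partial_kH$ and $\delta\xi=\sum_ke_k\partial_k\xi$, one linearised solver call is

$$\begin{aligned}
\delta A&\leftarrow R\,\delta A-(I-R)\Sigma^{-1}\delta H\,\Sigma^{-1},\\
\delta\hat z&\leftarrow R\,\delta\hat z+(I-R)\Sigma^{-1}(\delta\xi-\delta H\,\Sigma^{-1}\xi).
\end{aligned}$$

The linearised gradient depends only on $\Psi=\delta A-\mathbb E[\delta\hat z\,\xi^{\mathsf T}]\Sigma^{-1}$, and

$$\Psi_{t+1}=R\Psi_t-(I-R)\Sigma^{-1}\Big(\sum_ke_{t,k}\Gamma_k\Big)\Sigma^{-1},\qquad e_{t+1,k}=e_{t,k}+\eta\operatorname{tr}(\partial_kH\,\Psi_{t+1}).\tag{19}$$

Since $\Gamma_k+\Gamma_k^{\mathsf T}=\partial_kH$, symmetry means $\Gamma_k=\frac12\partial_kH$. Then $D=2\Sigma^{1/2}\Psi\Sigma^{1/2}$ satisfies (18), so $e_t$ decays geometrically. So do $\delta A$ and $\delta\hat z$, because $R$ is a strict contraction in the $\Sigma$-norm. ∎

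*Proof of Proposition 4.* Let $B=2$, $P=I$ and $H_\theta=\theta K$, with $K$ diagonal. On half of the coordinates, set $K_{ii}=1/2$ and $y_i=0$. On the others, set $K_{ii}=1/\kappa$ and $y_i^2=2/\kappa$. The probe $z=(1,\dots,1)$ gives exact traces. Since $y^{\mathsf T}K^{-1}y=n$, the log marginal likelihood equals its expectation under $\mathcal N(0,K)$.

Let $D^{(1)},D^{(2)}$ be the diagonal entries of $D$ on the two halves, and let $(q_1,q_2)=(1/2,1/\kappa)$. The linearisation is

$$D^{(i)}_{t+1}=(1-q_i)D^{(i)}_t-q_ie_t,\qquad e_{t+1}=e_t+\frac{\eta n}4\big(3D^{(2)}_{t+1}-D^{(1)}_{t+1}\big).$$

It has eigenvalue $1+u$ with $u>0$ whenever

$$\frac u{1+u}+\frac{\eta n}4\Big(\frac3{1+\kappa u}-\frac1{1+2u}\Big)=0.$$

At $u=\eta n/16$, we have $\kappa u\ge5$ and $u\le1/8$, so the left side is at most $\eta n(1/16-3/40)<0$. It tends to $1$ as $u\to\infty$, so a positive root exists. ∎

*Proof of Proposition 5.* Here $R=I-\gamma\Sigma$. Write $\dot H=\partial_\theta H$. The system (19) has eigenvalue $1+u$ with $u>0$ whenever

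$$\frac u{1+u}+\eta\gamma\operatorname{tr}\big(\dot H(uI+\gamma\Sigma)^{-1}\Gamma\Sigma^{-1}\big)=0.\tag{20}$$

Such a mode lifts to $(\delta A,\delta\hat z)$, because $1+u$ is not in the spectrum of $R$.

We have $\Gamma_{ij}=x_ik'(x_i-x_j)$. This depends only on second moments, so it holds both for exact samples and for unbiased random features. Hence $\Gamma=\Gamma|_{b=0}+bJ$, where $J_{ij}=k'(x_i-x_j)$ is skew-symmetric. The matrices $\Sigma$, $\dot H$ and $J$ do not depend on $b$. For large $u$, the coefficient of $b$ in (20) is

$$\eta\gamma u^{-1}\operatorname{tr}(\dot HJ\Sigma^{-1})+O(u^{-2}).$$

Write $\Sigma=K+\sigma^2I$. Since $\operatorname{tr}(\dot HJ)=0$, for large $\sigma$ we have

$$\operatorname{tr}(\dot HJ\Sigma^{-1})=-\sigma^{-4}\operatorname{tr}(\dot HJK)+O(\sigma^{-6}).$$

Now $k'(u)=-ue^{-|u|}$ and $\dot H_{ij}=(x_i-x_j)k'(x_i-x_j)$. Terms with a repeated index sum to zero, and the six terms with distinct indices give

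$$\begin{aligned}
\operatorname{tr}(\dot HJK)&=e^{-6}\sum(x_i-x_j)^2(x_j-x_l)(1+|x_l-x_i|)\\
&=e^{-6}(-8+36-9+24-27+16)=32e^{-6}.
\end{aligned}$$

Thus $\operatorname{tr}(\dot HJ\Sigma^{-1})$ is a nonzero rational function of $\sigma^2$, and has finitely many zeros. For any other $\sigma$, fix $u>0$ at which the coefficient of $b$ is nonzero, and choose $b$ so that the left side of (20) is negative there. The left side tends to $1$ as $u\to\infty$, so (20) has a positive root. ∎
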